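# The Memory of Asynchronous Connectionist Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how much memory a network of binary threshold neurons gains from real-valued delays. The model is the noise-free asynchronous model of Hong and Tan. Its delays and time thresholds do not change with time and lie between two positive constants.

A machine with $n$ neurons and $m\ge n$ nerves that runs for time $T\ge n$ can be simulated with $O(nm\log T)$ bits of work space and $O(m^2\log T)$ bits of advice. Tuned delays attain both bounds at once.

Our main result is that, for long computations, the memory bound is attained with no tuning. For every Turing machine with one-way input there is a network of $O(n)$ neurons and $O(m)$ nerves that simulates space $S$ with slowdown $C\,2^{S/(nm)}$. This holds for almost every timing in which no self-loop is slower than the time threshold of its neuron. The constant $C$ depends on the network and the timing. No choice of weights and delays can, in general, improve the exponent by more than a constant factor. In particular, one finite network with such random delays is almost surely a universal computer.

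## 1 Introduction

The neurons of a brain share no clock, and nobody sets their delays to prescribed values. Does a network gain anything from working in this way?

Hong and Tan [1] studied this question in 1988. They wanted to know whether connectionist machines obey the similarity principle [2], according to which all reasonable models need polynomially related space and parallel time. They gave every nerve a real delay, and showed that $O(n^2\log T)$ bits per delay suffice for a computation of length $T$. They then argued that $T$ cannot be much more than exponential in $n$, since a longer computation would repeat itself, and concluded that space polynomial in $n$ suffices. They also remarked that asynchronism is of no help when the result does not depend on the time schedule.

We show that the term $\log T$ cannot be removed, and we find its coefficient up to a constant factor. The memory of an asynchronous machine has the order

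$$\text{neurons}\times\text{nerves}\times\log(\text{time}).$$

A dense network of $n$ neurons thus holds $\Theta(n^3\log T)$ bits, where a synchronous one holds $n$. So the conclusion of [1] fails for unrestricted running times, although it remains true when $\log T$ is polynomial in $n$. More surprisingly, as $T$ grows the whole of this memory is available to a machine whose delays were drawn once at random and are unknown to its designer. The only restriction is one inequality for each self-loop. The answers of this machine do not depend on the delays.

Several earlier works show that real time constants carry power.

- Ghil and Mullhaupt [3] found aperiodic solutions of Boolean equations with irrational delays.
- Maass [4] simulated Turing machines by spiking neurons with sloped pulses.
- Maass and Ruf [5], the closest work, treated piecewise constant pulses. They characterized such networks by a weak random access machine, and showed that suitably chosen real parameters allow a slow simulation of Turing machines.
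- Miller [6] stored counters in irrational quantities to prove undecidability for timed automata. Our counters build on that idea.
- Maass and Schmitt [7] showed that the VC dimension of feedforward spiking networks can be quadratic in the number of adjustable delays.
- Reading advice from real parameters goes back to Siegelmann and Sontag [8].

In the network constructions of [4, 5, 7, 8] the designer chooses the parameters. We know of no earlier determination of the memory in terms of size and time, for tuned or for untuned delays.

The main difficulty is that an untuned machine has to measure its own delays. To use $m$ delays fully, it must find integer combinations of them as small as $T^{-\Omega(m)}$. Continued fractions based on lattice reduction [9, 10] find such combinations. But they keep a basis of about $m^2\log T$ bits, which in a dense network is more than the entire memory. We give a recursive version that needs only $O(m\log T)$ bits. One ingredient is Williams' simulation of time by square-root space [11], which rests on the work of Cook and Mertz [12].

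We use the following terms. Two constants $0<\delta<\Delta$ are fixed throughout, and $O(\cdot)$ may depend on them. A network has *size* $(n,m)$ if it has at most $n$ neurons and at most $m$ nerves, where $2\le n\le m\le n^2$. Turing machines are deterministic and have several work tapes. A simulated Turing machine reads its input once, from left to right. *Advice* is a read-only string that does not depend on the input. "Almost every" refers to Lebesgue measure. For a vector or matrix, $|\cdot|$ is the largest absolute value of an entry.

## 2 Asynchronous Connectionist Model

A *network* consists of neurons with real thresholds $b_j$ and nerves with real weights $w_{ij}$. A *timing* gives each nerve a delay $d_{ij}\in[\delta,\Delta]$ and each neuron a time threshold $\delta_j\in[\delta,\Delta]$. These numbers are the *parameters*. A *machine* is a network with a timing.

Neuron $j$ has a state $s_j(t)\in\{0,1\}$ and an excitation $e_j(t)\in\{0,1\}$. Both are $0$ for $t<0$. For $t\ge0$,

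$$e_j(t)=1\quad\text{if and only if}\quad\sum_i w_{ij}\,s_i(t-d_{ij})>b_j .$$

If $e_j$ is constant on $[t-\delta_j,t]$, then $s_j(t)$ takes that value. Otherwise $s_j$ keeps its previous value. This is the model of [1, Section 3].

For input and output we add the following convention. Two input neurons display the scanned symbol, which is $0$, $1$, $\#$ or an end mark. The input head advances whenever a neuron *Next* turns on. The answer is given by whichever of two neurons *Accept* and *Reject* turns on first.

Call a timing *admissible* if $d_{jj}\le\delta_j$ for every self-loop. The admissible timings form a set of positive measure. No two parameters are required to be equal or close.

In Theorems 1 and 3, the constants in the size may depend on $M$, but not on $n$ and $m$.

**Theorem 1** (Untuned delays). *For every Turing machine $M$ and all $n,m$, there is a network of size $(O(n),O(m))$ with the following properties.*

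*(a) Under no admissible timing does it give an answer that $M$ does not give.*

*(b) For almost every admissible timing there is a constant $C$ such that, whenever $M$ halts after $t$ steps using $S$ work cells, the network answers by time $C\,t\,2^{S/(nm)}$.*

**Theorem 2** (Limits). *Consider any machine of size $(n,m)$, with arbitrary weights and timing, and let $T\ge n$.*

*(a) One fixed Turing machine, given $O(m^2\log T)$ bits of advice, reproduces every answer given by time $T$. It uses space $O(nm\log T)$ and time $T^{O(1)}$.*

*(b) If the machine decides by time $T$, on all inputs $x\#y$ with $x,y\in\{0,1\}^\ell$, whether $x=y$, then $\ell=O(nm\log T)$.*

A Turing machine solves the problem in (b) in linear time and space. So the exponent in Theorem 1 is optimal up to a constant factor, even against tuned machines.

**Theorem 3** (Tuned delays). *For every Turing machine $M$ with advice and all $n,m$, there is a network of size $(O(n),O(m))$ with the following property. For every integer $b\ge1$ and every advice string of $m^2b$ bits, some admissible timing makes the network simulate all computations of $M$ that use at most $nmb$ work cells, with slowdown $(n2^b)^{O(1)}$.*

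Take $b=\lceil\log T\rceil$. Then, for $T\ge n$ and time $T^{O(1)}$, machines of size $(O(n),O(m))$ have exactly the power of Turing machines with space $O(nm\log T)$ and advice $O(m^2\log T)$. In particular, the $O(n^2\log T)$ bits per delay found in [1] are necessary for dense networks.

If speed is of no concern, we can name the exceptional timings.

**Theorem 4.** *From a Turing machine $M$ one can construct a network that satisfies Theorem 1(a) and answers whenever $M$ halts, under every admissible timing outside countably many rational hyperplanes. Hence it is undecidable whether a given network accepts the empty input under some admissible timing.*

Some exceptions are unavoidable. If all parameters are multiples of one number, then all events lie on a grid and the machine is a finite automaton.

We prove Theorem 2 now. Part (a) is the argument of [1] with the time kept as a parameter.

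**Proof of Theorem 2.** Two switchings of one neuron are at least $\delta$ apart. If neuron $j$ switches at time $t$, then $e_j$ changed at time $t-\delta_j$. That time is either $0$ or an earlier switching time plus a delay. By induction, every switching time up to $T$ is a sum of at most $T/\delta$ parameters, with repetitions. There are at most $2m$ parameters, so there are $2^{O(m\log T)}$ such sums.

The future after time $t$ is determined by the unread input and the history on $[t-2\Delta,t]$. This history contains $O(n)$ switchings. So at the moment when the head reaches $\#$ there are only $2^{O(nm\log T)}$ possibilities for the time and the history. On input $x\#x$ the answer must come after this moment. If two different strings $x,x'$ gave the same time and history, then $x\#x$ and $x'\#x$ would receive the same answer. This proves (b).

For (a) we use the gap theorem in the following form. For every $x\in\mathbb R^E$ there is $x'\in\mathbb Z^E$ with $|x'|\le(K+1)^E$ at which every integer linear form of $\ell_1$-norm at most $K$ has the same sign as at $x$. To see this, impose $f\ge1$, $f=0$ or $f\le-1$ on each such form $f$, according to the sign of $f(x)$. A multiple of $x$ satisfies this system. The system constrains every coordinate, so it has a vertex. Clear the denominator of that vertex, and apply Cramer's rule and Hadamard's inequality.

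With $K=O(T)$, this replaces the parameters by integers of $O(m\log T)$ bits and preserves the order of all relevant events. Applied to each neuron, it replaces the weights by integers with $O(nm\log n)$ bits in all. These integers and the wiring are the advice.

The simulator stores, for each neuron, its last $O(1)$ switching times, its excitation, and the time at which the excitation last changed. These are $O(n)$ integers of $O(m\log T)$ bits. From them it finds and processes the next event. There are $O(mT)$ events. ∎

## 3 Pulse Model

Our constructions go through an intermediate model. A *pulse machine* with dimensions $k\le n$ has the following parts:

- $D=nk$ real constants $\alpha_1,\dots,\alpha_D\in(0,A]$;
- a fixed number of arrays of $n$ real registers;
- a fixed number of indices with values in $\{1,\dots,n\}$;
- a finite program.

An index can be reset, copied, stepped cyclically in either direction, and compared with another index or with finitely many built-in values. An index names a register of an array, and a pair of indices names a constant. Besides input and output, the remaining instructions are

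$$x:=y,\qquad x:=y\pm\alpha_i,\qquad\text{test whether }x>0 .$$

All registers start with the same value $\xi\in(0,\alpha_1]$. The program must keep all values in $[-3A,3A]$. It is not told $\alpha$ or $\xi$, and it has no test for equality.

**Theorem 5.** *There is a constant $A$, depending only on $\delta$ and $\Delta$, for which the following holds. For every pulse program and all $n,k$, there is a network of size $(O(n),O(nk))$ which, under every admissible timing, executes the program for some $\alpha$ and $\xi$. It takes time $O(n)$ to start and $O(1)$ per instruction.*

*Moreover $\alpha_i=d_i+f_i$. Here $d_1,\dots,d_D$ are the delays of $D$ distinct nerves that are not self-loops, and the $f_i$ are integer linear forms in the other parameters. The $f_i$ are equal when all the other parameters equal $\delta$.*

By Fubini's theorem, a statement that holds for almost every $\alpha$ and every $\xi$ therefore holds for almost every admissible timing.

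The key point is to store a number as the width of a pulse. Both edges of a pulse suffer the same delays, so the width is preserved whatever those delays are.

**Proof.** *Gates.* AND, OR, NOT and majority gates are single neurons. A nerve together with the neuron it enters takes between $2\delta$ and $2\Delta$ to pass an edge. If $e_j$ stays constant for longer than $\Delta$ between changes, then $s_j(t)=e_j(t-\delta_j)$. Thus a long pulse passes an open gate with exactly the width it had. A gate whose value is forced by steady inputs settles within $2\Delta$, whatever its other inputs do.

*Latches.* A latch is a neuron $z$ with a self-loop and inputs $a,b,r$. It is excited when $a+b+2z-4r>3/2$. A long pulse on $r$ resets it. After that, it turns on exactly when the delayed inputs $a$ and $b$ are on together for longer than $\delta_z$.

It then stays on until the next reset. Indeed, suppose that it turns on at $t$ and next turns off at $t'$. Then $t'>t+\delta_z\ge t+d_{zz}$. So the self-loop delivers a $1$ at time $t'$, and $e_z(t')=1$, a contradiction. This is our only use of admissibility.

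*Control.* Represent the control state, and each index, by one bit for each possible value. The next-state function then has a circuit with $O(n)$ gates and wires whose depth is an absolute constant.

A ring of one NOT gate and many buffers serves as a clock. From well separated points of the ring we derive four successive phase pulses $\varphi_1,\dots,\varphi_4$. The pulses, and the gaps between them, are made longer than the settling time of the circuit. The period lies between two positive constants. Let $\Pi$ be the upper one.

Each state bit uses two latches. The first copies the next-state value $y$ during $\varphi_3$, with $a=\varphi_3$, $b=y$ and $r=\varphi_3\wedge\neg y$. The second copies the first during $\varphi_4$ in the same way. The second latches drive all control lines, and each changes at most once per cycle. The all-zero state serves as the initial state.

The control must observe one signal, *Probe*, that may change at any moment. It uses a latch that is reset by $\varphi_1$ and has $a=\varphi_2$ and $b=\textit{Probe}$. This latch is steady before $\varphi_3$. A reading of $1$ means that *Probe* was on at some moment of that cycle, and a reading of $0$ means that it was off at some moment. All other signals are consulted only when they are steady.

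*Registers.* A register is a ring of constant length. One of its gates can be closed to clear it, and an OR gate lets a new pulse enter. The value $x$ is represented by one circulating pulse of width $\theta+x$, with $\theta$ defined below. Through controlled AND gates, any ring can be connected to the OR gate *Probe* and to another OR gate *Bus*.

*Addition.* *Bus* feeds a chain of $h$ buffers, which feeds $n$ row gates. Every row gate has a nerve to each of $k$ column gates. The delays of these $nk$ nerves are $d_1,\dots,d_D$. A row gate passes its input when it is selected. A column gate passes the OR of the rows when it is selected. An OR gate collects the columns.

A majority gate *Out* receives this OR, a direct nerve from *Bus*, and a mode line. With one row and one column selected, *Out* receives two copies of a pulse on *Bus*. The second copy is later by an amount $\alpha_i$, the difference between the lengths of the two paths. This has the stated form $d_i+f_i$. Choose $h$ so that always $\alpha_i\ge\delta$, and put $A=2\Delta(h+4)$. Then $\alpha_i\le A$.

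According to the mode, *Out* is the OR or the AND of the two copies. A pulse of width $w>A+\Delta$ therefore comes out with width exactly $w+\alpha_i$ or $w-\alpha_i$. The gate *Out* can be connected to the entrance of any ring.

*Test.* A latch $z$ receives *Bus* twice, directly and through a chain of $h'$ buffers. Let $\tau$ be the difference between the lengths of these paths. For $w>\tau$, the two copies of a pulse of width $w$ overlap for time $w-\tau$. So $z$ turns on exactly when $w>\theta$, where $\theta=\tau+\delta_z$. Choose $h'$ so that always $\theta-4A>10\Pi$. Make the rings long enough that the gap in each ring always exceeds $10\Pi$.

*Executing an instruction.* To perform $x:=y\pm\alpha_i$ for different registers $x,y$, the control does the following.

1. It clears ring $x$ and connects *Out* to it. It selects the row, column and mode, resets $z$, connects ring $y$ to *Probe*, and waits for all this to settle.
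2. It waits for a reading of $1$ followed by a reading of $0$. A pulse has then just left ring $y$. The control now connects ring $y$ to *Bus*. This takes effect within $5\Pi$ of the end of the pulse, and hence inside the gap.
3. At the next such pair of readings, it disconnects ring $y$ from *Bus*. Exactly one whole pulse has passed.
4. It waits until the new pulse has entered ring $x$, and disconnects *Out*.

All waits are bounded by constants. At the end, $z$ tells whether $y>0$. Copies and updates in place are made through scratch registers, by adding and then subtracting $\alpha_1$. These steps keep all values in $[-4A,4A]$.

*Start.* The control holds an extra input of *Bus* on for a fixed number of cycles, long enough to make a pulse wider than $\theta+2A$. It stores the pulse coming from *Out*. The rings are made long enough for these widths too. It subtracts $\alpha_1$ until the test fails, and then adds $\alpha_1$ once. The result is some $\xi\in(0,\alpha_1]$, which it copies to all registers.

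The whole network has $O(n)$ neurons, and $O(n)$ nerves besides the $nk$ distinguished ones. ∎

## 4 Tuned Delays

We first explain how one register holds many digits. Let $B\ge2$ be an integer, and let $\varepsilon_0,\dots,\varepsilon_L$ and $\rho$ be positive numbers with

$$\rho\le\varepsilon_L,\qquad B\varepsilon_l\le\varepsilon_{l-1}\quad(1\le l\le L).\tag{1}$$

Represent digits $c_1,\dots,c_L\in\{0,\dots,B-1\}$ by

$$x=\rho+\sum_{l=1}^Lc_l\varepsilon_l .\tag{2}$$

Since $\sum_{j>l}c_j\varepsilon_j\le\varepsilon_l-\varepsilon_L$, we have

$$0<\rho+\sum_{j>l}c_j\varepsilon_j\le\varepsilon_l\qquad(0\le l\le L).$$

So $x\in(0,\varepsilon_0]$. Once the earlier digits have been removed, $c_l$ is the largest number of times that $\varepsilon_l$ can be subtracted with a positive result.

**Proof of Theorem 3.** Take a pulse machine with $O(n)$ registers and at least $2m+2$, but $O(m)$, constants. Set every parameter other than the $d_i$ to $\delta$. Then each $\alpha_i$ can be chosen freely in an interval $[a,a+\Delta-\delta]$, where $a>0$ is a constant.

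Put $B=2^b$, $L=m$ and $\varepsilon_l=\min(a,\Delta-\delta)\,B^{-l}$. Let $\alpha_1=a$, and let $m+1$ further constants be $a+\varepsilon_0,\dots,a+\varepsilon_m$. The program can then add or subtract any $\varepsilon_l$ in two instructions. Let $m$ more constants have the form $a+\sum_lc_l\varepsilon_l$, where their $m^2$ digits spell the advice.

Starting from $\xi$, the program subtracts $\varepsilon_1,\dots,\varepsilon_m$ in turn, each as often as the result stays positive. After $O(mB)$ instructions it has a value $\rho$ satisfying (1).

A register holding $\rho+c\varepsilon_1$ serves as a counter for $0\le c\le B$. The program finds $B$ by counting how often $\varepsilon_1$ can be subtracted from $\rho+\varepsilon_0$. It keeps $nm$ digits in $n$ registers of the form (2). It obtains an advice word in the same form, by adding the advice constant to $\rho$ and subtracting $\alpha_1$.

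A digit is read from a copy of its register in $O(mB)$ instructions. It is changed by adding or subtracting $\varepsilon_l$. Single bits of a digit are handled with a few counters. This gives a tape of $nmb$ bits and an advice tape of $m^2b$ bits, at a cost of $(nB)^{O(1)}$ per operation. Enlarging $n$ and $m$ by a constant factor accommodates the alphabet and the several tapes of $M$. ∎

## 5 Untuned Delays

Now $\alpha$ and $\xi$ are unknown. We take $n$ and $k$ to be at least $2$, so that $D\ge4$.

A *tape* is a set of pulse subroutines for reading, writing and moving on a one-way infinite binary tape that is initially blank. We require it to be *safe*: for all $\alpha$ and $\xi$, every operation that terminates is performed correctly.

A tape has *rate* $r$ if, for almost every $\alpha$ and every $\xi$, there is a constant $C$ such that each operation takes at most $C\,2^{S/r}$ instructions. Here $S$ is the number of cells visited so far. The constant $C$ may also depend on $n$ and $k$.

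**Theorem 6.** *There is a tape of rate $n/21$. Its operations terminate whenever $\alpha_1/\alpha_2$ is irrational.*

**Proof.** On $I=(-\alpha_2,\alpha_1]$ define

$$F(x)=\begin{cases}x-\alpha_2,&x>0,\\ x+\alpha_1,&x\le0.\end{cases}$$

This is a rotation of a circle by the fraction $\omega=\alpha_1/(\alpha_1+\alpha_2)$ of a turn. The program can compute $F$. It can also compute $F^{-1}(x)$, which is $x+\alpha_2$ if $x-\alpha_1+\alpha_2\le0$, and $x-\alpha_1$ otherwise.

To compare $x,y\in I$, apply $F$ to copies of both until exactly one is positive. Until then the difference does not change, so the positive one came from the larger number. If $y-x=\eta>0$, the comparison ends at the latest when the orbit of $x$ enters $(-\min(\eta,\alpha_2),0]$. This happens if $\omega$ is irrational. If $x=y$, the comparison never ends, so we must avoid comparing equal numbers.

Write $\xi_j=F^j(\xi)$. A counter with value $c\ge0$ is a register holding $\xi_{2c}$. We also keep two guards $u<\xi<w$. Initially they are $-\infty$ and $+\infty$, which the control records by flags. A finite guard is always a point $\xi_j$ with $j$ odd. We maintain the following invariant:

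> If some counter has reached the value $c\ge1$, then $\xi_{2c}$ is not in $(u,w)$.

A counter is then zero exactly when its register lies between the guards.

Suppose that an increment produces a point $x\in(u,w)$. The program compares $x$ with $\xi$. It runs through $\xi_1,\xi_3,\dots$ until it finds a point strictly between the two, and makes that point the guard on this side. This restores the invariant.

Every comparison is between points $\xi_j$ with different indices. So all operations terminate if $\omega$ is irrational. In every case, a comparison that terminates is correct, so the counters are safe.

For almost every $\alpha$, the distance from $j\omega$ to the nearest integer is $\Omega(j^{-2})$. This has two consequences.

- Points $\xi_j$ with indices at most $J$ are $\Omega(J^{-2})$ apart.
- Every orbit of $F$ or $F^2$ meets a given interval of length $\eta$ within $O(\eta^{-2})$ steps.

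For the second, Dirichlet's theorem gives a fraction $i/j$ in lowest terms with $j\le H$ and $|j\omega-i|\le1/H$. Then $j=\Omega(\sqrt H)$, and $j$ consecutive points of an orbit leave no gap longer than $3/j$ of the circle. The same argument applies to $2\omega$.

Suppose that all counter values have been at most $B$. Then the search for a guard ends at an index $O(B^4)$. All compared points are $\Omega(B^{-8})$ apart, so a comparison costs $O(B^{16})$. A counter operation therefore costs $O(B^{20})$.

Represent the tape by two stacks, and deal the bits of each stack cyclically to $n$ counters. A push or pop doubles or halves one counter, which takes $O(B)$ counter operations. We may take $B=2^{\lceil S/n\rceil}$, so the total cost is $O(2^{21S/n})$. ∎

**Proof of Theorem 4.** Take $n=k=2$, run $M$ on this tape, and apply Theorem 5. Each rational value of $\alpha_1/\alpha_2$ confines the timing to a rational hyperplane. The network accepts the empty input under some admissible timing if and only if $M$ accepts it. ∎

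This tape uses only two of the $D$ constants. The next theorem brings in the rest.

**Theorem 7.** *There is an absolute constant $c_0>0$ such that a tape of rate $r$, together with $n+O(1)$ further registers, yields a tape of rate $c_0\,n\min(r,D)$.*

To prove it we need two subroutines and a theorem.

Let $x\in(0,A]$ be the value of a register, and let $v\in\mathbb Z^D$ be written on the given tape. The program can *test whether $x+v\cdot\alpha>0$* as follows. It regards $v$ as a list of $\|v\|_1$ pending terms $\pm\alpha_i$ and works on a copy of $x$. While the copy is positive, it applies a negative term. While the copy is not positive, it applies a positive term. When no term of the required sign remains, the remaining terms cannot change the outcome. The copy stays in $(-A,A]$.

If $x+v\cdot\alpha\in(0,A]$, the program can also *form this value*. It simply applies the remaining terms, which move the copy monotonically to it.

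A *ruler of base $B$* is a list of integer vectors $p,v_1,\dots,v_D$ such that the numbers

$$\rho=\xi+p\cdot\alpha,\qquad\varepsilon_0=\alpha_1,\qquad\varepsilon_l=v_l\cdot\alpha$$

satisfy

$$0<\rho\le\varepsilon_D,\qquad\rho+B\varepsilon_l\le\varepsilon_{l-1}\quad(1\le l\le D).\tag{3}$$

These conditions imply (1) with $L=D$. They can be checked by $D+2$ *queries*, that is, tests of the form $\xi+v\cdot\alpha>0$.

For an integer $q\ge1$, put

$$Q=2^q,\qquad N=Dq,\qquad R=2^N=Q^D,\qquad B=2^{\lfloor N/2\rfloor}.$$

**Theorem 8** (Ruler Theorem). *There is one Turing machine, with access to queries, that has two procedures which always halt. The first computes from $D$ and $q$ a key that contains a vector $p$. The second computes a vector $v_l$ from the key and $l$.*

*For almost every $\alpha$, every $\xi\in(0,\alpha_1]$ and all sufficiently large $q$, these vectors form a ruler of base $B$. For such $q$, both procedures use at most $cDN$ cells, including the key and the queries, and at most $2^{cN}$ steps, where $c$ is an absolute constant. All queried and returned vectors have $\ell_1$-norm at most $R^4$.*

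The proof is in the next section. Note that the space allowed is only that of a constant number of the vectors, so the ruler is never written down in full.

**Proof of Theorem 7.** Run the machine of Theorem 8 on the given tape. Keep a current $q$ and a key for which (3) has been checked. Store the new tape in $n$ registers of the form (2), each with $D$ digits of base $B$. Cell number $s$ is kept in register $s\bmod n$, in digit $\lfloor s/n\rfloor\bmod D$, at bit $\lfloor s/(nD)\rfloor$, all counted from zero. The capacity is $nD\lfloor N/2\rfloor$ cells. The head position is kept in binary on the given tape.

To access a cell, read the $D$ digits of its register by the rule of Section 4. This uses the test above and recomputes each $v_l$ when it is needed. After changing a bit, form the new value $\xi+(p+\sum_lc_lv_l)\cdot\alpha$.

At the start, and whenever the capacity is exceeded, try successively larger $q$ until a key passes the check (3). Then convert the registers one at a time, reading each with the old key and writing it with the new one. Only checked rulers are used, so the new tape is safe.

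For almost every $\alpha$, all large $q$ pass the check. The finitely many smaller $q$ affect only the constant $C$. Hence $N\le2S/(nD)+C'$ throughout, for a constant $C'$.

An operation of the new tape needs $2^{O(N)}$ operations of the given tape, on which $O(DN)$ cells are used. The constants in both exponents are absolute. The cost is therefore at most

$$C\,2^{O(N+DN/r)}\le C''\,2^{O(S/(nD)+S/(nr))}.\qquad∎$$

**Proof of Theorem 1.** Choose $k$ so that $m\le D=nk\le2m$. Theorem 6 gives rate $n/21$. Since $D\ge n$, Theorem 7 raises the rate to $\Omega(n^2)$. Since $D\le n^2$, a second application raises it to $\Omega(nD)$. The program is still finite and uses $O(n)$ registers.

One step of $M$ takes $O(S)$ operations on $O(S)$ cells of this tape. Its cost is thus at most $C\,2^{O(S/(nm))}$, where the constant in the exponent depends only on $M$. Enlarge $n$ and $m$ by a constant factor to make the exponent at most $S/(nm)$. Now apply Theorem 5. Part (a) follows from safety, and part (b) from the rate. ∎

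## 6 The Ruler Theorem

For almost every $\alpha$ there is $c_\alpha>0$ such that

$$|v\cdot\alpha|\ge c_\alpha\,|v|^{1-D}\,(\log2|v|)^{-2}\qquad\text{for all nonzero }v\in\mathbb Z^D.\tag{4}$$

Indeed, there are $O(h^{D-1})$ vectors with $|v|=h$. For each, the set where $|v\cdot\alpha|<h^{1-D}(\log2h)^{-2}$ has measure $O(h^{-D}(\log2h)^{-2})$. The sum converges, and the Borel–Cantelli lemma applies.

Fix $D$ and such an $\alpha$, and let $q\to\infty$. Write $X\lesssim Y$ if $X\le N^CY$ for all large $q$, with $C$ depending only on $D$ and $\alpha$. Write $X\approx Y$ if $X\lesssim Y\lesssim X$.

Call $\gamma\in\mathbb R^D$ *regular* if $|\gamma_1|=1$, $|\gamma|\lesssim1$, and

$$|z\cdot\gamma|\gtrsim|z|^{1-D}\qquad\text{for all }z\in\mathbb Z^D\text{ with }0<|z|\le Q .$$

We use the following theorem, which is proved in the Appendix.

**Theorem 9** (Reduction Theorem). *There is a Turing machine that always halts and, given $D$, $q$ and read-only access to a vector $g\in\mathbb Z^D$ with $3N$-bit entries, computes any requested entry of an integer matrix $U(g)$. For large $q$ it uses $O(N)$ cells, with an absolute constant, and $2^{o(N)}$ steps.*

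*If $|g-R\gamma|\le1$ for a regular $\gamma$, and $q$ is large, then $U=U(g)$ is unimodular and*

$$|U|\lesssim Q,\qquad|U\gamma|\lesssim Q^{1-D}.$$

**Proof of Theorem 8.** We define the ruler, show how to compute it, and then count the resources.

*The ruler.* Let $\sigma_0,\dots,\sigma_{D-1}\in[0,1)$ be shifts, to be chosen later. Start from $V_0=I$. Given $V_l$, let $v_l$ be its first row, with the sign chosen so that $\varepsilon_l=v_l\cdot\alpha>0$. Put

$$\gamma^l=V_l\alpha/\varepsilon_l,\qquad g^l_i=\lfloor R\gamma^l_i+\sigma_l\rfloor,\qquad U_{l+1}=U(g^l),\qquad V_{l+1}=U_{l+1}V_l .$$

We claim that for $l\le D$, whatever the shifts are, $V_l$ is unimodular and

$$|V_l|\lesssim Q^l,\qquad|V_l\alpha|\lesssim Q^{-l(D-1)}.\tag{5}$$

This is clear for $l=0$. Suppose that it holds for $l$. For $0<|z|\le Q$, apply (4) to the nonzero vector $zV_l$. This gives

$$|z\cdot V_l\alpha|\gtrsim|z|^{1-D}\,Q^{-l(D-1)}.$$

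Taking $z=(1,0,\dots,0)$ shows that

$$\varepsilon_l\approx Q^{-l(D-1)}.\tag{6}$$

It follows that $\gamma^l$ is regular. Theorem 9 now gives (5) for $l+1$. There are only $D$ levels, so the powers of $N$ stay bounded.

By (6), $\varepsilon_{l-1}/\varepsilon_l\approx Q^{D-1}$. Since $D\ge4$, for large $q$ we have

$$B+1\le\varepsilon_{l-1}/\varepsilon_l<R .\tag{7}$$

So (3) holds as soon as $0<\rho\le\varepsilon_D$.

*Measuring.* Suppose that we know $v_l$, row $u$ number $i$ of $V_l$, and a vector $p$ with $0<\rho\le\varepsilon_l$, where $\rho=\xi+p\cdot\alpha$. By binary search in $[-R^2,R^2]$, find the largest integer $h$ with

$$\xi+(p+8DR\,u-h\,v_l)\cdot\alpha>0 .$$

This is the largest integer below $8DR\gamma^l_i+\rho/\varepsilon_l$. Therefore

$$\left|\frac h{8D}-R\gamma_i^l\right|<\frac1{8D}.\tag{8}$$

The value of $h$ depends on $p$, which will change as the key is built. But we need to get the same $g^l_i$ every time. We use shifted rounding, as in Saks and Zhou [13].

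When level $l$ is first measured, with results $h_1,\dots,h_D$, choose $\sigma_l$ among $0,\frac1{2D},\dots,\frac{2D-1}{2D}$ so that every $h_i/(8D)+\sigma_l$ is at distance at least $1/(4D)$ from the integers. Each $i$ excludes at most one candidate, so this is possible. By (8), every later measurement $h$ of the same coordinate then satisfies

$$\lfloor h/(8D)+\sigma_l\rfloor=g_i^l .$$

*Three procedures.* The key consists of $D$, $q$, the shifts, the signs of the $v_l$, and $p$. No matrix and no vector $g^l$ is stored. They are recomputed by three mutually recursive procedures.

- ROWS$(l,i)$ returns rows $1$ and $i$ of $V_l=U_l\cdots U_1$. It starts with the two unit row vectors and multiplies both on the right by $U_l$, then by $U_{l-1}$, and so on down to $U_1$. Whenever it needs an entry of $U_j$, it calls ENTRY$(j)$ for it.
- ENTRY$(j)$ runs the machine of Theorem 9 on $g^{j-1}$. Whenever that machine reads a bit of $g_i^{j-1}$, it calls MEASURE$(j-1,i)$ and keeps only that bit.
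- MEASURE$(l,i)$ calls ROWS$(l,i)$ once. It then does the binary search above and returns $g^l_i$.

The level falls on each round of calls, so these procedures halt for every $\alpha$ and $q$. The second procedure of the theorem is ROWS$(l,1)$, followed by the choice of sign.

*Building the key.* Start with $p=0$, so that $0<\rho=\xi\le\varepsilon_0$. For $l=0,\dots,D-1$, do the following, starting from $0<\rho\le\varepsilon_l$.

1. Measure level $l$ and choose $\sigma_l$. Now ROWS$(l+1,1)$ gives the first row $u$ of $V_{l+1}$.
2. Query whether $\rho-R\,u\cdot\alpha>0$. By (7), this holds exactly when $u\cdot\alpha<0$. Record the sign of $v_{l+1}$.
3. By binary search, find the largest integer $j\in[0,R]$ with $\rho-j\varepsilon_{l+1}>0$. Replace $p$ by $p-jv_{l+1}$. By (7), we now have $0<\rho\le\varepsilon_{l+1}$.

The $\varepsilon_l$ decrease, so the new $p$ is also valid for measuring all earlier levels. At the end, (3) holds.

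We have $|v_l|\lesssim R$ and $|p|\lesssim R^2$. So every queried vector has $\ell_1$-norm $\lesssim R^3$, which is below $R^4$ for large $q$.

*Space.* The key, the builder and the procedure currently running need $O(DN)$ cells. At most $D$ calls of ENTRY and at most $D$ calls of MEASURE are suspended at any time. Each holds $O(N)$ cells. For MEASURE this is because it makes its only call before it holds any vector.

It remains to count the suspended calls of ROWS. Suppose that ROWS$(l,i)$ is suspended while multiplying by $U_j$. It holds two old vectors and two partly computed new ones. Their entries are $\lesssim Q^{l-j+1}$. So it holds

$$O\big(D(l-j+1)q\big)=O\big((l-j+1)N\big)$$

cells. The next call of ROWS on the stack has level $l'=j-1$. The space held is thus $O((l-l')N)$. These amounts telescope along the stack, and their sum is $O(DN)$. All these constants are absolute once $q$ is large.

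*Time.* Each call makes $2^{o(N)}$ further calls, and the depth is at most $3D+1$. Since $D$ is fixed, the total number of steps is $2^{o(N)}$. ∎

## 7 Conclusion

An asynchronous connectionist machine stores information in the intervals between its events. With $n$ neurons, $m$ nerves and time $T$, this storage amounts to $\Theta(nm\log T)$ bits. Tuned delays can also hold a program of $\Theta(m^2\log T)$ bits. For long computations, tuning adds no more than a constant factor to the memory: almost every admissible timing is as good as the best one. The similarity principle survives if $\log T$ is counted as part of the space. Without that term, it fails for a single finite network.

Two restrictions should be kept in mind. First, the delays may be unknown, but they must not fluctuate. We claim nothing about noisy machines. Second, we give no useful bound on the constant $C$ in Theorem 1. That theorem describes long computations on a given network, whereas Theorem 3 applies already when $T$ is polynomial in $n$. How much memory an untuned machine can use in polynomial time remains open.

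## 8 Appendix

### The Proof of the Reduction Theorem

We cite three results about multitape Turing machines.

- Given $D$ independent integer vectors, the LLL algorithm [10] finds in polynomial time a unimodular change of basis after which the product of their Euclidean lengths is at most $2^{D^2}$ times the determinant of the lattice.
- Two $N$-bit integers can be multiplied in time $O(N\log^2N)$ [14].
- For $t(n)\ge n$, we have $\mathrm{TIME}[t]\subseteq\mathrm{SPACE}[\sqrt{t\log t}\,]$ [11, Theorem 1.1].

We first compute $U$ in subquadratic time, by working with leading bits in the manner of [15, 16]. We then convert time into space.

**The lattices.** Let $|g-R\gamma|\le1$ with $\gamma$ regular. For integers $0\le s\le N$, let $L_s\subset\mathbb R^{D+1}$ be the lattice of the vectors

$$\Lambda_s(z)=(z,\;2^{s-N}z\cdot g),\qquad z\in\mathbb Z^D .$$

Its determinant is $(1+4^{s-N}\|g\|_2^2)^{1/2}\approx2^s$.

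Every nonzero vector of $L_s$ has length $\gtrsim2^{s/D}$. This is clear if $|z|\ge2^{s/D}$. Otherwise $|z|\le Q$, and regularity gives

$$(D+1)\,|\Lambda_s(z)|\ \ge\ 2^{s-N}|z\cdot g|+D|z|\ \ge\ 2^s|z\cdot\gamma|\ \gtrsim\ 2^{s/D}.$$

Consequently, if the product of the lengths of a basis of $L_s$ is $\lesssim2^s$, then each of these lengths is $\lesssim2^{s/D}$. Call such a basis *short*. The singular values of a short basis are $\lesssim2^{s/D}$, and their product is $\approx2^s$. So they are all $\approx2^{s/D}$.

**The algorithm.** Let $c_1\ge2$ be an absolute constant such that, for fixed $D$, LLL takes time $O(b^{c_1})$ on $b$-bit entries. Put $\eta=1/c_1$ and $b=\lceil N^\eta\rceil$.

We keep a unimodular matrix $U$ whose rows give a short basis of $L_s$. We start with $s=0$ and $U=I$. One step passes from $s$ to $s'=\min(s+b,N)$, as follows.

Let $X$ be the matrix obtained by applying $\Lambda_{s'}$ to the rows of $U$. It differs from the short basis of $L_s$ only in that the last column is multiplied by a factor between $1$ and $2^b$. So the ratio of its largest to its smallest singular value is $\lesssim2^b$.

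Round all entries of $X$ at the position $2b$ bits below the leading bit of its largest entry. Call the result $\tilde X$. Since $2^b$ grows faster than every power of $N$, for large $q$ the error has operator norm at most half the smallest singular value of $X$. Thus

$$\tfrac12\|yX\|_2\le\|y\tilde X\|_2\le\tfrac32\|yX\|_2\qquad\text{for all }y\in\mathbb R^D .$$

Up to a scalar, $\tilde X$ is an integer matrix with $O(b)$-bit entries. Apply LLL to it, obtain a unimodular matrix $W$, and replace $U$ by $WU$. By the last display, the product of the lengths of the rows of $WX$ is at most

$$2^D\cdot2^{D^2}\cdot(3/2)^D\cdot\det L_{s'} .$$

So the new basis is short. This bound does not involve the previous basis, so no loss accumulates from step to step.

At $s=N$ we have $|U|\lesssim Q$ and $|Ug|\lesssim Q$. Therefore

$$R\,|U\gamma|\le|Ug|+D|U|\lesssim Q,$$

which gives $|U\gamma|\lesssim Q^{1-D}$.

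There are $O(N^{1-\eta})$ steps. For fixed $D$, each consists of a bounded number of operations on $O(N)$-bit numbers and one call of LLL, which costs $O(N)$. The total time is $O(N^{2-\eta}\log^2N)$. For large $q$ this is less than $\tau=\lceil N^{2-\eta/2}\rceil$.

**From time to space.** For arbitrary $g$, run this algorithm for $\tau$ steps. Let $U(g)$ be its output, with each entry cut to its sign and lowest $2q$ bits. If it gives no output in that time, let $U(g)=I$. In the regular case, for large $q$, neither the clock nor the cutting has any effect.

Consider the problem of deciding, from $D$, $q$, $g$, a bit position and $\tau$ written in unary, whether that bit of $U(g)$ is $1$. One multitape machine solves it in linear time. By Williams' theorem, one halting machine solves it with read-only input in space

$$O(\sqrt{\tau\log\tau})=o(N).$$

The unary part of the input need not be stored, since a counter of $O(\log N)$ bits can stand in for it. A halting machine with this much space takes $2^{o(N)}$ steps. Running it for each of the $2q+1$ bits of an entry proves Theorem 9. ∎
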